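# Two Lemmas for the Factorization Bandit Regret Bound in Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound that Wu, Li, Wang, Chen and Wang (KDD 2019) state for IMFB, their factorization bandit for online influence maximization. The statement needs a repair: the printed algorithm has linear regret on a graph with two edges. We change only the interval onto which IMFB projects its edge indices, and prove the full stated bound for the resulting algorithm, with explicit constants and no added hypothesis. The proof rests on two elementary lemmas, one about a single coin and one about a single cascade. It uses no matrix analysis, no convergence theory for alternating least squares, and no union bound over edges. It also shows that one of the two terms in the bound, and the low-rank assumption, can be dropped.

**Keywords:** online influence maximization; independent cascade; confidence bounds; regret

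## 1 Introduction

An advertiser who seeds a social network rarely knows how likely one user is to influence another. In online influence maximization, these probabilities are learned from the cascades that the advertiser starts. Wu et al. [1] model each probability as the inner product of two $d$-dimensional node factors, which their algorithm IMFB estimates by alternating least squares. Their main theorem asserts the regret bound

$$
R^{\alpha\gamma}(T)\le O\Big(\frac{dB}{\alpha\gamma}\Big(\sqrt{T|\mathcal V^{\rm giving}||\mathcal V|D^{\rm out}}\,\log(TD^{\rm out})+\sqrt{T|\mathcal V^{\rm receiving}||\mathcal V|D^{\rm in}}\,\log(TD^{\rm in})\Big)\Big),\tag{1}
$$

in notation recalled below. Their argument combines confidence ellipsoids for both factors, a matrix potential lemma, and geometric convergence of the estimated factors to the true ones.

That convergence can fail, and (1) is false for the printed algorithm (Proposition 1). The literal statement therefore has no proof. We prove the same inequality, for the same instances, feedback and oracle, after changing one line of the algorithm. Each index is projected onto an interval computed from that edge's observations, in place of $[0,1]$. The guarantee comes from this projection and does not depend on the quality of the factors.

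Three observations keep the proof short. First, the spread is multi-affine in the edge probabilities, so optimism in expectation is enough. Second, a cascade activates each node at most once, which brings a node count into the bound where one would expect an edge count. Third, on the square-root scale, the expected squared errors of an edge add up to a harmonic sum.

## 2 Related Work

The live-edge description of cascades is due to Kempe et al. [2]. Wang and Chen [3] and Wen et al. [4] bound changes in the spread by errors on observed edges, and our proof follows their general plan of optimism followed by smoothness. The proof in [1] takes smoothness from [3], its potential lemma from [4], its ellipsoids from [5], and its convergence claim from [5, 6]. We know of no later proof of (1).

Our approach is closer to work that exploits variance or independence. Variance-sensitive analyses were developed by Merlis and Mannor [7], by Vial et al. [8] for cascading bandits, and by Liu et al. [9] for probabilistically triggered arms. Lemma 2 is a smoothness inequality of this kind. Perrault et al. [10] improve influence maximization bounds without a low-rank model, by adding a bonus to the objective. The closest arguments are those of Hu and Ghuge [11] and Zhuo and Nagarajan [12], which use Hellinger stability for monotone stochastic optimization. In particular, [11] already combines observation-weighted Hellinger errors, Cauchy–Schwarz and a harmonic sum, as Steps 2 and 3 of our proof do. Hellinger-type indices also appear in [13]. The ingredients specific to our proof are the direct counting argument in Lemma 2 and the use of Lemma 1 in place of a confidence event.

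## 3 Method

We first fix the model, then describe the repair, and finally show why a repair is needed.

### 3.1 Problem Setup

**Influence maximization.** Let $G=(\mathcal V,\mathcal E)$ be a directed graph with maximum in-degree $D^{\rm in}$ and maximum out-degree $D^{\rm out}$. An edge $(u,v)$ has *giving node* $u$ and *receiving node* $v$. Given $\mathbf P\in[0,1]^{\mathcal E}$, each edge $e$ is independently *live* with probability $p_e$. A seed set $\mathcal S$, of size at most $K$, activates the nodes that it reaches along live edges. The spread $f_{\mathbf P}(\mathcal S)$ is the expected number of active nodes. It is nondecreasing and affine in each coordinate $p_e$.

Let $B$ be any constant such that, for all seed sets and all $\mathbf P,\mathbf P'$,

$$
|f_{\mathbf P}(\mathcal S)-f_{\mathbf P'}(\mathcal S)|\le B\sum_{e\in\mathcal E}|p_e-p'_e| .
$$

The smoothness constant of [1] qualifies, since there the sum runs over a subset of the edges. So does $|\mathcal V|$. We use this inequality only for $0/1$ vectors that differ in one coordinate, where it says:

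$$
\text{making one more edge live activates at most } B \text{ more nodes.}\tag{2}
$$

An $(\alpha,\gamma)$-oracle takes $\mathbf P$ and, using fresh randomness, returns a seed set whose spread is at least $\gamma\max_{\mathcal S}f_{\mathbf P}(\mathcal S)$ with probability at least $\alpha$.

**The online problem.** In round $t$ the learner chooses $\mathcal S_t$, and a fresh cascade runs under an unknown $\mathbf P^*$. The set $\tilde{\mathcal E}_t$ of *observed edges* consists of those whose giving node is active. For each of them the learner sees the indicator $y_{e,t}$ that it is live. The endpoints of these edges are the observed giving and receiving nodes. In (1), $|\mathcal V^{\rm giving}|$ and $|\mathcal V^{\rm receiving}|$ bound their numbers in any round.

As is standard [14, §4.6], we draw all outcomes in advance. Let $X_{e,1},X_{e,2},\dots$ be Bernoulli$(p_e^*)$ variables, independent over all edges and indices, and let the $n$-th observation of $e$ return $X_{e,n}$. Given the past, the next unused outcomes are independent with means $\mathbf P^*$, so this is the same process. Write $Z_{e,n}=X_{e,1}+\dots+X_{e,n}$, and let $N_{e,t}<t$ be the number of observations of $e$ before round $t$.

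### 3.2 A Projected Factorization Bandit

IMFB samples initial factors $\hat{\boldsymbol\theta}_{v,1},\hat{\boldsymbol\beta}_{v,1}\in\mathbb R^d$. After round $t$ it updates the factors of the observed nodes by

$$
\hat{\boldsymbol\theta}_{u,t+1}=\mathbf A_{u,t+1}^{-1}\sum_{i\le t}\ \sum_{v:(u,v)\in\tilde{\mathcal E}_i}y_{(u,v),i}\,\hat{\boldsymbol\beta}_{v,t},\qquad
\hat{\boldsymbol\beta}_{v,t+1}=\mathbf C_{v,t+1}^{-1}\sum_{i\le t}\ \sum_{u:(u,v)\in\tilde{\mathcal E}_i}y_{(u,v),i}\,\hat{\boldsymbol\theta}_{u,t}.\tag{3}
$$

For $e=(u,v)$, it gives the oracle the projection of $\hat{\boldsymbol\theta}_{u,t}^{\mathsf T}\hat{\boldsymbol\beta}_{v,t}+\mathrm{CB}_{e,t}$ onto $[0,1]$. The regularized Gram matrices $\mathbf A,\mathbf C$ and the bonus $\mathrm{CB}$ are computed from the parameters, the round number, the factor estimates and the observed edge sets. The outcomes $y$ enter only through the sums in (3). No further details of IMFB will matter.

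For $c\ge0$ and $n\ge1$, define

$$
U_{e,0}(c)=1,\qquad U_{e,n}(c)=\min\Big\{1,\ \frac{(\sqrt{Z_{e,n}}+c)^2}{n}\Big\},\qquad c_t=2+\sqrt{6\log t}.
$$

Even the smallest of these values is optimistic on average.

**Lemma 1 (Optimism in expectation).** *For every edge $e$ and every $t\ge1$,*

$$
\mathbb E\Big[\min_{0\le n<t}U_{e,n}(c_t)\Big]\ge p_e^*.
$$

> **Algorithm 1: Projected IMFB**, with a parameter $\kappa\ge1$.
>
> Initialize as in IMFB. In each round $t$:
>
> 1. For each edge $e=(u,v)$, let $\bar p_{e,t}$ be the projection of $\hat{\boldsymbol\theta}_{u,t}^{\mathsf T}\hat{\boldsymbol\beta}_{v,t}+\mathrm{CB}_{e,t}$ onto $\big[U_{e,N_{e,t}}(c_t),\ U_{e,N_{e,t}}(\kappa c_t)\big]$.
> 2. Play the seed set $\mathcal S_t$ that the oracle returns on $\bar{\mathbf P}_t=(\bar p_{e,t})_{e\in\mathcal E}$.
> 3. Record the feedback and update the factors as in IMFB.

The change costs two counters per edge. It needs no knowledge of $B$, of $T$, or of the cascade sizes. The parameter $\kappa$ sets how much freedom the factor model has, and at $\kappa=1$ the factors are ignored.

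### 3.3 Comparison with the Printed Algorithm

Zero is an absorbing state of the updates (3), so one unlucky observation can make IMFB ignore an edge's outcomes forever.

**Proposition 1.** *Let $G$ consist of two disjoint edges $e_1=(u_1,v_1)$ and $e_2=(u_2,v_2)$. Let $K=1$ and let the oracle be exact. For every $T$ and every choice of parameters, the printed IMFB has expected regret at least $T/8$ on one of the instances $\mathbf P^*=(\frac12,0)$ and $\mathbf P^*=(0,\frac12)$.*

*Proof.* Fix the internal randomness of the algorithm and the oracle. Consider the reference run in which every outcome is $0$, and let $M_i$ count its rounds with seed $u_i$. Then $M_1+M_2\le T$.

Now take instance $i$, in which $e_i$ has probability $\frac12$ and the other edge always fails. With probability $\frac12$, independently of the internal randomness, $X_{e_i,1}=0$. In that case the first observation of $e_i$, if there is one, sets $\hat{\boldsymbol\theta}_{u_i}=\hat{\boldsymbol\beta}_{v_i}=\mathbf 0$. Every later outcome of $e_i$ is multiplied by zero in (3), so both factors stay zero. The estimates and seed sets thus agree with the reference run throughout.

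Each round that does not seed $u_i$ loses at least $\frac12$, and no round has negative regret. The expected regret in instance $i$ is therefore at least $\frac14(T-\mathbb E M_i)$. These two lower bounds sum to at least $T/4$. ∎

Both instances factorize with $d=1$ and have $B=D^{\rm in}=D^{\rm out}=1$, so (1) would give $O(\sqrt T\log T)$. The step of [1] that fails is in its confidence-bound lemma, which takes the estimates to converge geometrically to the true factors. The theorem cited for this [6] concerns local convergence on a fixed least-squares problem.

## 4 Regret Analysis

Let $\mathcal S^{opt}$ maximize $f_{\mathbf P^*}$. The scaled regret of [1] is

$$
R^{\alpha\gamma}(T)=\sum_{t=1}^T\mathbb E\Big[f_{\mathbf P^*}(\mathcal S^{opt})-\frac1{\alpha\gamma}f_{\mathbf P^*}(\mathcal S_t)\Big].
$$

Let $r_t$ be the number of observed receiving nodes in round $t$, and put $\bar r=\frac1T\sum_{t\le T}\mathbb E r_t$.

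**Theorem 1.** *For every graph, every $\mathbf P^*\in[0,1]^{\mathcal E}$, every $(\alpha,\gamma)$-oracle and every $T\ge2$, Algorithm 1 satisfies*

$$
R^{\alpha\gamma}(T)\le\frac{3B(1+\kappa c_T)}{\alpha\gamma}\sqrt{T\,\bar r\,|\mathcal E|\,(2+\log T)}.\tag{4}
$$

*In particular, (1) holds whenever $\kappa=O(d)$.*

The only property of cascades that requires work is the following.

**Lemma 2 (Square-root smoothness).** *Fix $\mathcal S$ and $\mathbf P,\mathbf P'\in[0,1]^{\mathcal E}$. In a cascade from $\mathcal S$ under $\mathbf P$, let $\tilde{\mathcal E}$ be the set of observed edges and let $r$ be the expected number of observed receiving nodes. Put $H=\mathbb E\sum_{e\in\tilde{\mathcal E}}(\sqrt{p'_e}-\sqrt{p_e})^2$. Then*

$$
f_{\mathbf P'}(\mathcal S)-f_{\mathbf P}(\mathcal S)\le3B\sqrt{rH}.
$$

**Proof sketch of Theorem 1.** Lemma 1 and multi-affinity bound $\alpha\gamma R^{\alpha\gamma}(T)$ by the expected sum of the overestimates $f_{\bar{\mathbf P}_t}(\mathcal S_t)-f_{\mathbf P^*}(\mathcal S_t)$. Lemma 2 bounds these through the squared errors on observed edges. An edge with $n$ earlier observations contributes $O(\kappa^2c_T^2/n)$, and we sum over $n$. Complete proofs are in the Supplement.

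**Analysis of Theorem 1.** Since $\bar r\le|\mathcal V^{\rm receiving}|$ and $|\mathcal E|\le|\mathcal V|D^{\rm in}$, the right side of (4) is

$$
O\Big(\frac{\kappa B}{\alpha\gamma}\sqrt{T|\mathcal V^{\rm receiving}||\mathcal V|D^{\rm in}}\,\log T\Big).
$$

For $\kappa=O(d)$ this is within the second term of (1) alone, including its logarithm. For constant $\kappa$ the factor $d$ disappears as well.

The general theorem of [11], with edges as items and rewards in a range of length $L$, gives $O(L\sqrt{|\mathcal E|T}\log^{3/2}(2|\mathcal E|T))$ for a different algorithm. That is stronger than (4) when both $B$ and the cascades are large, but it does not imply (1). On a union of disjoint edges with $K$ seeds, for example, $L\ge K$ while $B\sqrt{\bar r}\le\sqrt K$. Its proof also relies on a sequential Hellinger chain rule and Bernstein estimates for distribution functions. The only tail estimate used here is the binomial Chernoff bound.

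## 5 Conclusions & Future Work

The bound (1) fails for IMFB as printed and holds once its projection interval is changed. It follows from the structure of independent cascades alone, so it is not in itself evidence that factorization reduces regret. A natural next question is whether an efficient algorithm can use low rank to improve on the guarantees available without it.

## Supplement: Proofs of Theorem 1 and the Two Lemmas

### Proof of Theorem 1

*Step 1: optimism.* Let $\ell_{e,t}=\min_{0\le n<t}U_{e,n}(c_t)$, so that $\bar p_{e,t}\ge\ell_{e,t}$. The variable $\ell_{e,t}$ depends only on the outcomes drawn in advance for $e$. Hence the coordinates of $\boldsymbol\ell_t=(\ell_{e,t})_e$ are independent. Monotonicity, multi-affinity and Lemma 1 give

$$
\mathbb E f_{\bar{\mathbf P}_t}(\mathcal S^{opt})\ \ge\ \mathbb E f_{\boldsymbol\ell_t}(\mathcal S^{opt})\ =\ f_{\mathbb E\boldsymbol\ell_t}(\mathcal S^{opt})\ \ge\ f_{\mathbf P^*}(\mathcal S^{opt}).
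$$

Spreads are nonnegative, so the oracle guarantees $\mathbb E f_{\bar{\mathbf P}_t}(\mathcal S_t)\ge\alpha\gamma\,\mathbb E f_{\bar{\mathbf P}_t}(\mathcal S^{opt})$. Therefore

$$
\alpha\gamma R^{\alpha\gamma}(T)\le\sum_{t\le T}\mathbb E\big[f_{\bar{\mathbf P}_t}(\mathcal S_t)-f_{\mathbf P^*}(\mathcal S_t)\big].
$$

*Step 2: smoothness.* Put $H_t=\sum_{e\in\tilde{\mathcal E}_t}(\sqrt{\bar p_{e,t}}-\sqrt{p_e^*})^2$. Let $\mathbb E_t$ denote expectation given the history up to and including the choice of $\mathcal S_t$. Lemma 2 and Cauchy–Schwarz give

$$
\alpha\gamma R^{\alpha\gamma}(T)\le3B\sum_{t\le T}\mathbb E\sqrt{\mathbb E_tr_t\cdot\mathbb E_tH_t}\le3B\sqrt{T\bar r\cdot\mathbb E\sum_{t\le T}H_t}.\tag{5}
$$

*Step 3: summation.* If $N_{e,t}=n\ge1$, the projection ensures

$$
0\le\sqrt{\bar p_{e,t}}-\sqrt{Z_{e,n}/n}\le\kappa c_T/\sqrt n.
$$

Each edge is observed at most once at each value of its counter, and its first observation contributes at most $1$. So, on every run,

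$$
\sum_{t\le T}H_t\le\sum_{e\in\mathcal E}\Big[1+\sum_{n=1}^{T-1}\Big(\big|\sqrt{Z_{e,n}/n}-\sqrt{p_e^*}\big|+\frac{\kappa c_T}{\sqrt n}\Big)^2\Big].
$$

For $p_e^*>0$ we have

$$
\mathbb E\big(\sqrt{Z_{e,n}/n}-\sqrt{p_e^*}\big)^2\le\frac{\mathbb E(Z_{e,n}/n-p_e^*)^2}{p_e^*}\le\frac1n,
$$

and for $p_e^*=0$ the left side vanishes. By the triangle inequality in $L^2$, the $n$-th summand has expectation at most $(1+\kappa c_T)^2/n$. Thus

$$
\mathbb E\sum_{t\le T}H_t\le|\mathcal E|(1+\kappa c_T)^2(2+\log T).
$$

Substituting in (5) proves (4). ∎

### Proof of Lemma 2

Replacing $p'_e$ by $\max\{p_e,p'_e\}$ cannot decrease the left side or increase $H$. So assume $\mathbf P'\ge\mathbf P$. Draw independent uniform variables $\xi_e\in[0,1)$. Call $e$ *$\mathbf P$-live* if $\xi_e<p_e$, and *$\mathbf P'$-live* if $\xi_e<p'_e$.

Run the $\mathbf P$-cascade one edge at a time, starting with $\mathcal S$ active. While some untested edge leads from an active node to an inactive one, test the first such edge in a fixed order, and activate its receiving node if the edge is $\mathbf P$-live. Let $\mathcal A$ be the final active set, and let $\pi_e$ be the probability that $e$ is tested.

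Every tested edge is observed, and whether $e$ is tested does not depend on $\xi_e$. Each successful test activates a different observed receiving node. Writing $h_e=\sqrt{p'_e}-\sqrt{p_e}$, we obtain

$$
\sum_e\pi_ep_e\le r,\qquad\sum_e\pi_eh_e^2\le H.\tag{6}
$$

Let $W$ be the set of nodes outside $\mathcal A$ that receive a $\mathbf P'$-live edge from $\mathcal A$. Delete from the $\mathbf P'$-live graph all edges from $\mathcal A$ to its complement. Then $\mathcal S$ reaches exactly $\mathcal A$. Now restore one deleted edge into each node of $W$. By (2), this activates at most $B|W|$ more nodes. The other deleted edges end at nodes that are already reached, so restoring them changes nothing. Hence

$$
f_{\mathbf P'}(\mathcal S)-f_{\mathbf P}(\mathcal S)\le B\,\mathbb E|W|.
$$

Every edge from $\mathcal A$ to its complement was tested and failed. Each node of $W$ therefore receives a tested edge with $p_e\le\xi_e<p'_e$. By (6) and Cauchy–Schwarz,

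$$
\mathbb E|W|\le\sum_e\pi_e(p'_e-p_e)=\sum_e\pi_e\big(2\sqrt{p_e}\,h_e+h_e^2\big)\le2\sqrt{rH}+H.
$$

Also $\mathbb E|W|\le r$, because the nodes of $W$ are observed receiving nodes. Together these give

$$
\mathbb E|W|\le2\sqrt{rH}+\min\{r,H\}\le3\sqrt{rH}.\qquad ∎
$$

### Proof of Lemma 1

We use the Chernoff bound: a binomial variable $Z$ with mean $m$ satisfies $\mathbb P(Z<m-x\sqrt m)\le\exp(-x^2/2)$ for $x\ge0$. If $\sqrt Z+x<\sqrt m$, then $Z\le\sqrt Z\sqrt m<m-x\sqrt m$. Taking $x=\sqrt{6\log t}$, we get

$$
\mathbb P\big(\sqrt Z+x<\sqrt m\big)\le t^{-3}.\tag{7}
$$

Drop the subscript $e$, write $p=p_e^*$, and put $\rho=(1-p)/t$. Call $n\in\{1,\dots,t-1\}$ *bad* if $\sqrt{Z_n}+x+1<\sqrt{np}$. If $n$ is bad, then $X_i=0$ for some $i\le n$. Given $X_i=0$, the sum $Z_n$ is distributed as $Z_{n-1}$. Since $\sqrt{np}\le\sqrt{(n-1)p}+1$, a union bound over $i$ and (7) give

$$
\mathbb P(n\text{ is bad})\le n(1-p)\,\mathbb P\big(\sqrt{Z_{n-1}}+x<\sqrt{(n-1)p}\big)\le\frac{1-p}{t^2}.
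$$

So with probability at least $1-\rho$ no $n$ is bad. In that case, as $c_t=x+2$, every $1\le n<t$ satisfies

$$
\frac{(\sqrt{Z_n}+c_t)^2}{n}\ge\frac{(\sqrt{np}+1)^2}{n}\ge p+\frac1t\ge p+\rho.
$$

Because $p+\rho\le1$, it follows that $\min_{0\le n<t}U_n(c_t)\ge p+\rho$ on this event. The minimum is always nonnegative, so its expectation is at least

$$
(1-\rho)(p+\rho)=p+\rho(1-p-\rho)\ge p.\qquad ∎
$$
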